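# Functional estimation of intermediate conditional expectiles: a short proof and a missing bias term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of high conditional expectiles and quantiles are zeros of monotone weighted sums. We use this to give a short proof of their joint asymptotic normality given a functional covariate, which is the main theorem of Girard, Stupfler and Usseglio-Carleve (2022). The setting is theirs: independent data, a type I kernel, intermediate levels, a von Mises condition with tail index below 1/2, and a bound on the local oscillation of the tail. Their moment assumptions are weakened to a locally bounded second moment. The proof needs one estimate of tail moments and one application of Lyapunov's theorem. It also shows that the original statement omits a bias term, which comes from smoothing the conditional mean. The announced rate and covariance always hold after a deterministic shift, and we give a necessary and sufficient condition for the shift to be negligible. An example shows that the original assumptions do not imply this condition.

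**Keywords.** Estimating equation, expectiles, extremes, functional kernel estimator, heavy tails, smoothing bias.

## 1 Introduction

A quantile of a loss $Y$ records how often a threshold is exceeded. An expectile, in the sense of Newey and Powell (1987), also takes the size of the exceedances into account. At level $\alpha\in(0,1)$, it is the zero of $y\mapsto\mathbb E[I_\alpha(Y,y)]$, where

$$I_\alpha(Y,y)=\alpha(Y-y)_+-(1-\alpha)(y-Y)_+=(2\alpha-1)(Y-y)_++(1-\alpha)(Y-y).\tag{1.1}$$

For $\alpha\ge1/2$ it is a coherent risk measure (Bellini et al., 2014), which explains the interest in estimating it as $\alpha\to1$.

Daouia et al. (2018) obtained the asymptotic normality of high sample expectiles under heavy tails through convex minimization. A second approach rests on the remark of Jones (1994) that expectiles are the quantiles of an auxiliary distribution. Daouia et al. (2022) adopt it for short tails, and describe it as much simpler than the first. Girard et al. (2022b) used it with a vector covariate, and Daouia et al. (2023) later treated extremal regression with mixing data. The functional case is Theorem 1 of Girard et al. (2022a), which builds on the work of Gardes and Girard (2012) on quantiles. We call that paper GSU, and refer throughout to its second HAL version.

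The proof in GSU goes through seven lemmas. It establishes a limit theorem for kernel tail moments, and transfers it to the estimated auxiliary survival function, which is a ratio. It then inverts this function, using a smoothness result from Girard et al. (2022b).

We do without the auxiliary distribution. The joint distribution function of the estimators is, up to a vanishing term, the probability that a single sum of independent vectors has nonpositive coordinates. This sum has no random denominator, so it is enough to compute its mean and covariance and to check Lyapunov's condition. All three follow from one lemma on tail moments. Reading the distribution of an estimator from the sign of a monotone score is a classical idea, which goes back at least to Huber (1964). Holzmann and Klar (2016) study (1.1) as an estimating function at fixed levels. Our contribution is to carry out the sign argument at intermediate levels with functional smoothing, and to identify the bias.

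The bias matters because Theorem 1 of GSU, read literally, is false (Example 1 below). Under its assumptions alone, we prove the stated limit with a corrected centering. We then prove the statement with the original centering in exactly those cases in which it is true.

Section 2 fixes the framework. Section 3 contains the theorem, its comparison with GSU and the counterexample. The Appendix gives the proof.

## 2 Notation and assumptions

The data $(\mathbf X_i,Y_i)$, $1\le i\le n$, are independent and distributed as $(\mathbf X,Y)\in E\times\mathbb R$, where $E$ carries a semi-metric $d$. We fix a regular version of the conditional survival function $\bar F(y|\mathbf x')=\mathbb P(Y>y|\mathbf X=\mathbf x')$. We also fix a point $\mathbf x\in E$ and usually omit it from the notation. Thus $\bar F$, $m$, $q(\alpha)$ and $e(\alpha)$ are the survival function, mean, quantile and expectile of $Y$ given $\mathbf X=\mathbf x$.

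Let $B(\mathbf x,h)$ be the closed ball of radius $h$ around $\mathbf x$, and $\pi(\mathbf x,h)=\mathbb P(\mathbf X\in B(\mathbf x,h))$. For a kernel $K$ and a bandwidth $h_n$, put $K_i=K(d(\mathbf x,\mathbf X_i)/h_n)$ and $\mu_n^{(\nu)}=\mathbb E[K_1^\nu]$, $\nu=1,2$. The estimators of GSU are

$$\hat q_n(\alpha)=\inf\left\{y:\frac{\sum_iK_i\mathbb 1_{\{Y_i>y\}}}{\sum_iK_i}\le1-\alpha\right\},\qquad \hat e_n(\alpha)=\inf\left\{y:\frac{\sum_iK_i(Y_i-y)_+}{\sum_iK_i|Y_i-y|}\le1-\alpha\right\}.$$

We set $0/0=0$, and give the estimators arbitrary values if all the $K_i$ vanish. When some $K_i$ is positive, clearing denominators gives

$$\hat e_n(\alpha)\le y\iff\sum_iK_iI_\alpha(Y_i,y)\le0,\qquad \hat q_n(\alpha)\le y\iff\sum_iK_i\big(\mathbb 1_{\{Y_i>y\}}-(1-\alpha)\big)\le0,\tag{2.1}$$

because both sums are nonincreasing and right-continuous in $y$.

We use three assumptions, of which the first two are those of GSU.

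$(\mathcal K)$ The kernel is measurable, vanishes outside $[0,1]$, and satisfies $0<c_1\le K\le c_2<\infty$ on $[0,1]$.

$\mathcal C_1(\gamma)$ The function $\bar F$ is positive and continuously differentiable, and $y\bar F'(y)/\bar F(y)\to-1/\gamma$ as $y\to\infty$, with $\gamma>0$.

$(\mathcal M)$ The map $\mathbf x'\mapsto\mathbb E[Y^2|\mathbf X=\mathbf x']$ is bounded on some ball $B(\mathbf x,r)$, $r>0$.

In place of $(\mathcal M)$, GSU assume a stronger condition $(\mathcal L)$: the first two conditional moments are finite at $\mathbf x$ and differ from their values there by at most $c\,d(\mathbf x,\mathbf x')$ for $\mathbf x'$ near $\mathbf x$. They also require $\mathbb E[Y_-^{2+\delta}|\mathbf X=\mathbf x]<\infty$, where $Y_-=\max(-Y,0)$. We shall not need this.

Smoothing acts on both terms on the right of (1.1). Its effect on the first is controlled by the tail oscillation of GSU, and its effect on the second by the bias of the smoothed mean:

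$$\omega_{h_n}(y)=\sup_{z\ge y,\ \mathbf x'\in B(\mathbf x,h_n)}\frac1{\log z}\left|\log\frac{\bar F(z|\mathbf x')}{\bar F(z)}\right|\quad(y>1),\qquad b_n=\frac{\mathbb E[K_1Y_1]}{\mu_n^{(1)}}-m.$$

As $h_n\to0$, we have $b_n=O(1)$ under $(\mathcal M)$ and $b_n=O(h_n)$ under $(\mathcal L)$.

## 3 Intermediate functional expectile estimation

For a sequence of levels $\alpha_n\to1$, define

$$\sigma_n^{-2}=n(1-\alpha_n)\frac{(\mu_n^{(1)})^2}{\mu_n^{(2)}},\qquad \lambda_n=\frac{b_n}{\sigma_n\,e(\alpha_n)},\qquad\kappa=\frac1\gamma-1.\tag{3.1}$$

By $(\mathcal K)$, $\sigma_n^{-2}$ has the exact order $n(1-\alpha_n)\pi(\mathbf x,h_n)$.

**Theorem 1.** *Suppose $(\mathcal K)$, $(\mathcal M)$ and $\mathcal C_1(\gamma)$, with $\gamma<1/2$. Fix $\tau>0$ and $0<\tau_1<\dots<\tau_J\le1$. Take $\alpha_n\to1$, $h_n\to0$, and levels such that $1-\alpha_{n,j}=\tau_j(1-\alpha_n)$ and $1-a_n=\tau(1-\alpha_n)(1+o(1))$. Suppose that $n(1-\alpha_n)\pi(\mathbf x,h_n)\to\infty$ and that, for some $\delta\in(0,1)$,*

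$$\sigma_n^{-1}\log(1-\alpha_n)\,\omega_{h_n}(t_n)\to0,\qquad\text{where }t_n=(1-\delta)\big(e(\alpha_n)\wedge q(a_n)\big).\tag{3.2}$$

*i) There are nonrandom shifts $\beta_{n,j}=\gamma b_n(1+o(1))$ such that*

$$\sigma_n^{-1}\left\{\left(\frac{\hat e_n(\alpha_{n,j})-\beta_{n,j}}{e(\alpha_{n,j})}-1\right)_{1\le j\le J},\ \frac{\hat q_n(a_n)}{q(a_n)}-1\right\}\xrightarrow{d}\mathcal N(\mathbf 0,\gamma^2\Sigma).\tag{3.3}$$

*The matrix $\Sigma$ is symmetric, with $\Sigma_{J+1,J+1}=1/\tau$ and, for $1\le j\le l\le J$,*

$$\Sigma_{j,l}=\frac1{\tau_l}\left[\frac{(\tau_j/\tau_l)^{-\gamma}}{1-2\gamma}-1\right],\qquad \Sigma_{j,J+1}=\begin{cases}\dfrac1\tau&\text{if }\kappa\tau_j\le\tau,\\[2ex]\dfrac1{\tau_j}\left[\dfrac{(\kappa\tau_j/\tau)^\gamma}{1-\gamma}-1\right]&\text{if }\kappa\tau_j>\tau.\end{cases}$$

*ii) Convergence (3.3) holds with every $\beta_{n,j}$ replaced by $0$ if and only if $\lambda_n\to0$. If $\lambda_n\to\lambda\in\mathbb R$, the unshifted vector has a Gaussian limit with covariance $\gamma^2\Sigma$ and mean $\gamma\lambda(\tau_1^\gamma,\dots,\tau_J^\gamma,0)$.*

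The matrix $\Sigma$ is that of GSU. Their mixed entry is

$$\tau_j^{-1}(\tau_j/\tau)^\gamma\left[v^{1-\gamma}+v^{-\gamma}-(\tau_j/\tau)^{-\gamma}\right],\qquad v=\kappa^{-1}\wedge(\tau_j/\tau),$$

and the two possible values of $v$ give our two cases, since $1+1/\kappa=1/(1-\gamma)$. For a single expectile at level $\alpha_n$, the limiting variance is $2\gamma^3/(1-2\gamma)$.

Theorem 1 of GSU asserts the unshifted convergence without requiring $\lambda_n\to0$. Under their condition $(\mathcal L)$ we have $\lambda_n=O(h_n/(\sigma_ne(\alpha_n)))$, so the requirement is met in each of the following situations:

- $h_n/\sigma_n$ is bounded. By (3.2), this is automatic if $h_n=O(\omega_{h_n}(t_n))$.
- $\sigma_n^{-1}/q(\alpha_n)$ is bounded. Indeed, $e(\alpha_n)/q(\alpha_n)\to\kappa^{-\gamma}$ by Lemma 2 and (A.1) below.

The second condition is part of Theorems 2 and 5 of GSU, on extrapolation and tail index estimation, so the correction does not affect those results. In general, however, (3.2) says nothing about the center of the distribution, on which expectiles depend.

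**Example 1.** Let $E=[0,1]$ with the usual distance, viewed if one wishes as a set of constant curves. Let $\mathbf X$ be uniform, $\mathbf x=0$ and $K=\mathbb 1_{[0,1]}$. With $\varphi$ the Student density with three degrees of freedom, let $Y$ given $\mathbf X=t$ have density

$$\varphi(y)\big(1+t\,y(1-y^2)_+\big).$$

The perturbation is odd and supported in $[-1,1]$. Hence $\mathcal C_1(1/3)$ holds and $\omega_{h_n}(y)=0$ for all $y>1$. The second conditional moment is constant, and the conditional mean is $ct$, with $c=\int y^2(1-y^2)_+\varphi(y)\,dy>0$. All absolute moments of order below 3 are finite.

Choose $h_n=1-\alpha_n=1-a_n=n^{-1/7}$ and $J=\tau_1=\tau=1$. Then $n(1-\alpha_n)\pi(\mathbf x,h_n)=n^{5/7}$, and every assumption of Theorem 1 of GSU is satisfied. Yet $b_n=ch_n/2$, $\sigma_n^{-1}=n^{5/14}$, and $e(\alpha_n)$ has order $n^{1/21}$ by Lemma 2. So $\lambda_n$ is positive and of order $n^{1/6}$, and Theorem 1 i) gives

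$$\sigma_n^{-1}\left(\frac{\hat e_n(\alpha_n)}{e(\alpha_n)}-1\right)\xrightarrow{\mathbb P}+\infty.$$

The term is lost at the end of the proof of Lemma 7 in GSU. The bound given there for $R_{n,j}$ leaves out the $O(h_n)$ bias of the smoothed mean found in their Lemma 3.

## A Appendix: proofs

The assumptions of Theorem 1 are in force, $n$ is large, and $\varepsilon_n=1-\alpha_n$. Note that $\sigma_n\to0$.

Apart from textbook facts on convergence in distribution, we use only Lyapunov's theorem, a special case of Proposition 2.27 in van der Vaart (1998). It states that if $\zeta_{n,1},\dots,\zeta_{n,n}$ are i.i.d. random vectors with $n\operatorname{Cov}(\zeta_{n,1})\to\Sigma$ and $n\mathbb E\|\zeta_{n,1}\|^p\to0$ for some $p>2$, then $\sum_i(\zeta_{n,i}-\mathbb E\zeta_{n,i})\xrightarrow{d}\mathcal N(\mathbf 0,\Sigma)$.

### A.1 Preliminary results

Integrating $\bar F'/\bar F$ and using $\mathcal C_1(\gamma)$ gives

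$$\log\frac{\bar F(y')}{\bar F(y)}=-\left(\frac1\gamma+o(1)\right)\log\frac{y'}y\qquad\text{as }y\wedge y'\to\infty.\tag{A.1}$$

In particular, $\bar F(y')/\bar F(y)\to s\in(0,\infty)$ if and only if $y'/y\to s^{-\gamma}$. Also, $\log\bar F(y)\sim-\gamma^{-1}\log y$. For $k\ge0$ and $y>0$, let

$$M_k(y|\mathbf x')=\mathbb E\big[(Y/y)^k\mathbb 1_{\{Y>y\}}\,\big|\,\mathbf X=\mathbf x'\big]=\bar F(y|\mathbf x')+\int_1^\infty ku^{k-1}\bar F(uy|\mathbf x')\,du.\tag{A.2}$$

The first lemma combines Karamata's theorem with a comparison of neighboring tails. It plays the role of Lemmas 4 to 6 of GSU.

**Lemma 1.** *Let $0\le k<1/\gamma$.*

*i) As $y\to\infty$, $M_k(y|\mathbf x)/\bar F(y)\to1/(1-k\gamma)$.*

*ii) If $y_n\ge t_n$ and $\bar F(y_n)/\varepsilon_n\to s\in(0,\infty)$, then $M_k(y_n|\mathbf x')=M_k(y_n|\mathbf x)+o(\sigma_n\varepsilon_n)$, uniformly in $\mathbf x'\in B(\mathbf x,h_n)$.*

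*Proof.* Fix $k<p<p'<1/\gamma$. By (A.1), the ratio $\bar F(uy)/\bar F(y)$ tends to $u^{-1/\gamma}$, and is at most $u^{-p'}$ for all $u\ge1$ once $y$ is large. Dominated convergence in (A.2) gives i).

For ii), put $\theta_n=\omega_{h_n}(t_n)\log y_n$. Since $\log y_n\sim\gamma|\log\varepsilon_n|$, condition (3.2) gives $\theta_n=o(\sigma_n)$. By convexity, $\exp(\theta v)-1\le\theta\exp(v)$ for $\theta\in[0,1]$. Take $u\ge1$, $\mathbf x'\in B(\mathbf x,h_n)$ and $v=\log(uy_n)/\log y_n$. The definition of $\omega_{h_n}$ yields

$$\left|\frac{\bar F(uy_n|\mathbf x')}{\bar F(uy_n)}-1\right|\le\exp(\theta_nv)-1\le3\theta_nu^{1/\log y_n}.$$

As soon as $1/\log y_n\le p'-p$, we get $|\bar F(uy_n|\mathbf x')-\bar F(uy_n)|\le3\theta_n\bar F(y_n)u^{-p}$ for all $u\ge1$. Inserting this bound in (A.2) proves ii). $\square$

Next, let $\psi(y)=\mathbb E[(Y-y)_+|\mathbf X=\mathbf x]=\int_y^\infty\bar F(z)\,dz$. By (1.1), $e(\alpha)$ is the zero of

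$$H_\alpha(y)=(2\alpha-1)\psi(y)+(1-\alpha)(m-y).$$

For $\alpha\ge1/2$, its derivative satisfies

$$H_\alpha'(y)=-(2\alpha-1)\bar F(y)-(1-\alpha)\le-(1-\alpha).\tag{A.3}$$

The limit $\kappa$ in the next lemma is due to Bellini et al. (2014). We include its short derivation.

**Lemma 2.** *As $\alpha\to1$, $e(\alpha)\to\infty$ and $\bar F(e(\alpha))/(1-\alpha)\to\kappa$. If moreover $y/e(\alpha)\to1$, then $H_\alpha'(y)\sim-(1-\alpha)/\gamma$.*

*Proof.* For each fixed $y$, $H_\alpha(y)\to\psi(y)>0$. Since $H_\alpha$ decreases, $e(\alpha)\to\infty$. The equation $H_\alpha(e(\alpha))=0$ then gives $\psi(e(\alpha))\sim(1-\alpha)e(\alpha)$. On the other hand, Lemma 1 i) gives

$$\psi(y)=y\big(M_1(y|\mathbf x)-M_0(y|\mathbf x)\big)\sim y\bar F(y)/\kappa\qquad\text{as }y\to\infty.$$

This proves the second claim. The third follows from (A.1), (A.3) and $\kappa+1=1/\gamma$. $\square$

### A.2 Proof of the main result

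**Proof of Theorem 1.** Write $e_j=e(\alpha_{n,j})$, $H_j=H_{\alpha_{n,j}}$ and $I_j=I_{\alpha_{n,j}}$. Define the shifts by

$$H_j(e_j+\beta_{n,j})=-(1-\alpha_{n,j})\,b_n.\tag{A.4}$$

By (A.3), this equation has a unique solution, and $|\beta_{n,j}|\le|b_n|=O(1)$. Hence $\beta_{n,j}/e_j\to0$, and the mean value theorem with Lemma 2 gives $\beta_{n,j}=\gamma b_n(1+o(1))$.

*Step 1: reduction to one sum.* Let $T_n$ be the vector in (3.3). Fix $\mathbf z\in\mathbb R^{J+1}$ and set

$$y_j=\beta_{n,j}+e_j(1+\sigma_nz_j)\quad(j\le J),\qquad y_{J+1}=q(a_n)(1+\sigma_nz_{J+1}).$$

By Lemma 2 and (A.1), $\bar F(y_j)/\varepsilon_n$ tends to $\kappa\tau_j$ for $j\le J$, and to $\tau$ for $j=J+1$. Also $y_j/e(\alpha_n)\to\tau_j^{-\gamma}\ge1$ for $j\le J$, and $y_{J+1}/q(a_n)\to1$. All these thresholds therefore exceed $t_n$, and Lemma 1 ii) applies to them.

Define scores $\phi_j=g_j+\varepsilon_nf_j$ by

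$$\begin{aligned}g_j(Y)&=\frac{2\alpha_{n,j}-1}{\tau_j}\left(\frac Y{y_j}-1\right)_+,&f_j(Y)&=\frac Y{y_j}-1\qquad(j\le J),\\ g_{J+1}(Y)&=\frac{\varepsilon_n}{1-a_n}\mathbb 1_{\{Y>y_{J+1}\}},&f_{J+1}(Y)&=-1.\end{aligned}$$

Thus $\phi_j(Y)=I_j(Y,y_j)/(\tau_jy_j)$ for $j\le J$, and $\phi_{J+1}$ is a positive multiple of the quantile score in (2.1). Put

$$w_i=\sigma_n\frac{\mu_n^{(1)}}{\mu_n^{(2)}}K_i,\qquad S_n=\sum_{i=1}^nw_i\big(\phi_1(Y_i),\dots,\phi_{J+1}(Y_i)\big).$$

All the $K_i$ vanish with probability $(1-\pi(\mathbf x,h_n))^n\to0$. So (2.1) gives, with coordinatewise inequalities,

$$\mathbb P(T_n\le\mathbf z)=\mathbb P(S_n\le\mathbf 0)+o(1).\tag{A.5}$$

For $\nu=1,2$, write $\langle g\rangle_\nu=\mathbb E[K_1^\nu g(Y_1)]/\mu_n^{(\nu)}$. This is a weighted average of $\mathbb E[g(Y)|\mathbf X=\mathbf x']$ over $\mathbf x'\in B(\mathbf x,h_n)$, so Lemma 1 ii) passes to it. By (3.1) and $(\mathcal K)$,

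$$n\mathbb E[w_1g(Y_1)]=\frac{\langle g\rangle_1}{\sigma_n\varepsilon_n},\qquad n\mathbb E[w_1^2g(Y_1)]=\frac{\langle g\rangle_2}{\varepsilon_n},\qquad0\le w_1\le\frac{c_2}{c_1}\sigma_n.\tag{A.6}$$

*Step 2: the mean.* Let $j\le J$. Lemma 1 ii) with $k=0,1$ gives $\langle(Y-y_j)_+\rangle_1=\psi(y_j)+o(\sigma_n\varepsilon_ny_j)$, while $\langle Y\rangle_1=m+b_n$. Using (A.4), and then the mean value theorem and Lemma 2,

$$\langle\phi_j\rangle_1=\frac{H_j(y_j)-H_j(e_j+\beta_{n,j})}{\tau_jy_j}+o(\sigma_n\varepsilon_n)=-\sigma_n\varepsilon_n\left(\frac{z_j}\gamma+o(1)\right).$$

For the last coordinate, use $\bar F(q(a_n))=1-a_n$, Lemma 1 ii) with $k=0$, and (A.1):

$$\langle\phi_{J+1}\rangle_1=\varepsilon_n\left(\frac{\bar F(y_{J+1})}{\bar F(q(a_n))}-1\right)+o(\sigma_n\varepsilon_n)=-\sigma_n\varepsilon_n\left(\frac{z_{J+1}}\gamma+o(1)\right).$$

By (A.6), $\mathbb ES_n\to-\mathbf z/\gamma$.

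*Step 3: the fluctuations.* The terms $\varepsilon_nf_j$ are negligible after centering, since (A.6) and $(\mathcal M)$ give

$$\operatorname{Var}\Big(\sum_iw_i\varepsilon_nf_j(Y_i)\Big)\le\varepsilon_n\langle f_j^2\rangle_2=O(\varepsilon_n).$$

It remains to apply Lyapunov's theorem to the vectors $w_i(g_1(Y_i),\dots,g_{J+1}(Y_i))$. For $y=y_n$ and $k$ as in Lemma 1 ii), the two parts of that lemma give

$$\varepsilon_n^{-1}\big\langle(Y/y)^k\mathbb 1_{\{Y>y\}}\big\rangle_2\to\frac s{1-k\gamma}.\tag{A.7}$$

We first compute the second moments. If $j\le l\le J$, then $y_j/y_l\to\varrho=(\tau_j/\tau_l)^{-\gamma}$, and $y_j\ge y_l$ for large $n$. Expand $(Y/y_j-1)(Y/y_l-1)$ on $\{Y>y_j\}$ and use (A.7) with $s=\kappa\tau_j$:

$$\frac{\langle g_jg_l\rangle_2}{\varepsilon_n}\to\frac\kappa{\tau_l}\left(\frac\varrho{1-2\gamma}-\frac{1+\varrho}{1-\gamma}+1\right)=\Sigma_{j,l}.$$

For the mixed term, take $y=y_j\vee y_{J+1}$. Then $s=(\kappa\tau_j)\wedge\tau$ and $y/y_j\to(\kappa\tau_j/s)^\gamma$, so

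$$\frac{\langle g_jg_{J+1}\rangle_2}{\varepsilon_n}\to\frac s{\tau\tau_j}\left(\frac{(\kappa\tau_j/s)^\gamma}{1-\gamma}-1\right)=\Sigma_{j,J+1}.$$

Finally, $\langle g_{J+1}^2\rangle_2/\varepsilon_n\to1/\tau$. Centering does not change these limits. Indeed, for every $j\le J+1$, the Cauchy–Schwarz inequality gives

$$n\big(\mathbb E[w_1g_j(Y_1)]\big)^2\le\varepsilon_n^{-1}\langle g_j^2\rangle_2\;\mathbb P(Y>y_j)\to0.$$

Now choose $p\in(2,1/\gamma)$, which is possible because $\gamma<1/2$. Each $|g_j(Y)|$ is at most a constant times $(Y/y_j)\mathbb 1_{\{Y>y_j\}}$. By (A.6) and (A.7),

$$n\mathbb E|w_1g_j(Y_1)|^p\le(c_2\sigma_n/c_1)^{p-2}\,\varepsilon_n^{-1}\langle|g_j|^p\rangle_2=O(\sigma_n^{p-2})\to0.$$

Lyapunov's theorem thus yields $S_n-\mathbb ES_n\xrightarrow{d}N$, where $N\sim\mathcal N(\mathbf 0,\Sigma)$.

*Step 4: conclusion.* By Steps 2 and 3, $S_n\xrightarrow{d}N-\mathbf z/\gamma$. The diagonal entries of $\Sigma$ are positive, so this limit puts no mass on the boundary of the negative orthant. By (A.5), $\mathbb P(T_n\le\mathbf z)\to\mathbb P(\gamma N\le\mathbf z)$ for every $\mathbf z$, which proves i).

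Removing the shifts adds to the $j$th coordinate of $T_n$, $j\le J$, the number

$$\frac{\beta_{n,j}}{\sigma_ne_j}=\gamma\tau_j^\gamma\lambda_n(1+o(1)).$$

If $\lambda_n\to\lambda\in\mathbb R$, Slutsky's lemma gives the limit stated in ii). If $\lambda_n\not\to0$, then along a subsequence $\lambda_n$ tends either to a nonzero real number or to $\pm\infty$. In the first case the limit along that subsequence is not centered, and in the second the sequence is not tight. This proves ii). $\square$
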